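# Understanding Which Pathologies of Approximate Policy Iteration Are Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration (API) with on-policy evaluation can oscillate, can have several fixed points, and can converge to the worst policy. These facts rest on hand-built examples, which do not say how often each behaviour occurs. We determine this in a random world made of $n$ copies of the two-path problem of Young and Sutton (2020). The copies share $d$ Gaussian features that predict values up to a relative error $\sigma$. The expected number of fixed points is exactly one, and the worst policy is exponentially unlikely to be among them. For $n\gg d\gg1$ and small $\sigma$, convergence is governed by the product $\sigma d$, however large the world is. When $\sigma d$ is of order one, the oscillating decisions and the self-confirming decisions have independent Poisson counts with the same explicit mean. Beyond this point, a fixed point exists with probability $e^{-\Theta(\sigma d)}$. Thus oscillation is typical at any small fixed error once there are enough features. At the threshold, its cause is the influence of a visited path on its own estimated value. Removing that influence raises the tolerable error from $o(1/d)$ to $o(1/\sqrt d)$.

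## 1 Introduction

It has long been known that greedifying an approximate value function can produce endless oscillation (Gordon, 1996; Bertsekas, 2011), and that fixed points may fail to exist (de Farias and Van Roy, 2000). Young and Sutton (2020) obtained three pathologies from one five-state problem with two paths. Depending on the order of the rewards along the paths, API oscillates, has two fixed points, or converges to the worse policy.

This suggests a question. If the rewards and features are drawn at random, which of the three behaviours should we expect? We answer it for a world of $n$ such problems, with paths of length $H$, evaluated by one linear approximator with $d$ features and relative error $\sigma$. When $d\to\infty$, $n/d\to\infty$ and $\sigma d/(2\pi H)\to\lambda$, the probabilities have the following limits.

| Behaviour of API | Limiting probability |
|---|---|
| One fixed point, reached from every policy | $e^{-2\lambda}$ |
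| Several fixed points, and every run converges | $e^{-\lambda}-e^{-2\lambda}$ |
| No fixed point, and every run ends in a two-cycle | $1-e^{-\lambda}$ |
| The worst policy is a fixed point | $0$ |

The number of states does not appear. By comparison, the smallest action gap in this world is of order $1/n$, so requiring errors to be smaller than every gap would demand ever greater accuracy as the world grows. We also show that fixed points are exponentially rare above the threshold, and that a leave-one-out form of greedification converges well above it.

Recent work has produced further pathological examples (Gopalan and Thoppe, 2022; Mehta and Meyn, 2026; Satpathy, 2026), and Gopalan and Thoppe also report experiments on random problems. Positive results give convergence under sufficiently smooth greedification (Perkins and Precup, 2003), or bound the region of oscillation (Zhang et al., 2023). We know of no earlier result that determines the probability of oscillation or locates a threshold for it.

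The closest precedent for our mechanism is the work of Woo et al. (2018) on option pricing. They show that a path's influence on its own regression estimate can reverse a decision, and they remove this influence by leaving the path out. We borrow that correction. Their algorithm makes one backward pass over a fixed sample, so the feedback between decisions and the sampling distribution that we study does not arise.

Our identity for the mean number of fixed points parallels the classical one for pure equilibria of random games, where the limit law is Poisson with mean one (Rinott and Scarsini, 2000). The limit here is different. The proofs also use the idea of planting a solution (Achlioptas and Coja-Oghlan, 2008).

## 2 Background

Fix $H\ge1$. A *fork* is a start state with two actions $b\in\{+1,-1\}$. Each action leads along its own deterministic path of $H$ states and then terminates. The case $H=2$ has the transition structure used by Young and Sutton. A *world* consists of $n$ forks, and each episode begins at a uniformly chosen one.

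The first reward on path $b$ of fork $i$ is $r_{i,b}\sim\mathcal N(0,1/2)$. The features of the states on this path are the rows of $X_{i,b}\in\mathbb R^{H\times d}$, and their true values are
$$v_{i,b}=X_{i,b}\theta^\star+\sigma\xi_{i,b}\in\mathbb R^H .$$
The remaining rewards are the successive differences of these values, with terminal value zero. The entries of $X_{i,b}$ and $\xi_{i,b}$ are standard Gaussian. All these variables are independent and are drawn once, so each world is an ordinary finite Markov decision process.

We take $\sigma>0$, $2\le d\le nH$ and $|\theta^\star|^2=1/2$. The return of a path then has variance $1+\sigma^2$. The start states share a separate parameter, which plays no part in greedification.

Write $\mathcal D$ for the collection of all $X_{i,b}$ and $\xi_{i,b}$. Let $x_{i,b}$ and $\zeta_{i,b}$ be the first row of $X_{i,b}$ and the first entry of $\xi_{i,b}$. Put
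$$w_i=x_{i,+}-x_{i,-},\qquad a_i=r_{i,+}-r_{i,-}.$$
The $a_i$ are standard Gaussian and independent of $\mathcal D$. Only $(\mathcal D,a)$ matters below.

A deterministic policy is a vector $u\in\{\pm1\}^n$. Its on-policy distribution is uniform over the states it visits. The evaluation step of API therefore returns
$$\theta(u)=\arg\min_\theta\sum_i|X_{i,u_i}\theta-v_{i,u_i}|^2,$$
a regression with Gram matrix $G_u=\sum_iX_{i,u_i}^\top X_{i,u_i}$. Greedification by one-step look-ahead replaces each $u_i$ by the sign of the *margin*
$$M_i(u)=a_i+w_i\cdot\theta(u).$$
Ties have probability zero. Let $N$ be the number of policies fixed by this map.

Let $\theta^i(u)$ and $G^i_u$ be defined in the same way with fork $i$ omitted. *Leave-one-out API* replaces each $u_i$ by the sign of
$$m_i(u)=a_i+w_i\cdot\theta^i(u).$$

Throughout, $c$ and $C$ are positive constants that depend only on $H$ and may change from line to line. We use two standard facts about a $p\times q$ standard Gaussian matrix $A$.

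**(F1)** With probability at least $1-2e^{-\tau}$, we have $\|A^\top A-pI\|\le C(\sqrt{p(q+\tau)}+q+\tau)$ (Vershynin, 2018, Section 4.6).

**(F2)** If $p\ge q\ge2$, the least singular value of $A$ is at most $y$ with probability at most $\big(ey\sqrt p/(p-q+1)\big)^{p-q+1}$ (Halko et al., 2011, Proposition A.3).

## 3 The Three Behaviours in a Random World

We first describe the mechanism informally. A regression with $d$ parameters on $nH$ states moves its estimate at each visited state by about $d/(nH)$ times that state's residual. Set
$$h=\frac{\sigma d}{nH}.$$
If fork $i$ currently takes action $b$, we therefore expect
$$M_i\approx m_i+hb\,\zeta_{i,b}. \tag{1}$$

When $h\zeta_{i,-}<m_i<-h\zeta_{i,+}$, each action looks inferior while it is being taken. The fork behaves like the oscillating example of Young and Sutton. When $-h\zeta_{i,+}<m_i<h\zeta_{i,-}$, each action confirms itself, as in their multiple fixed point example. Both intervals have length of order $h$, so the number of affected forks should be of order $nh=\sigma d/H$. Later sections make this precise.

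Our first result says that the two behaviours balance exactly on average, and that the third is rare. To *negate* a fork is to multiply its rewards, features and residuals by $-1$. Call an event *sign-blind* if negating forks does not affect it.

**Proposition 1.** *For every $\sigma$ and every $nH\ge d$:*

*(i) The event that a given policy is fixed has probability $2^{-n}$ and is independent of every sign-blind event. Hence $\mathbb EN=1$, or equivalently $P(N=0)=\mathbb E(N-1)^+$. The same holds for leave-one-out API when $(n-1)H\ge d$.*

*(ii) The worst policy is a fixed point of API with probability at most $Ce^{-cn}$.*

*Proof.* (i) Negating fork $i$ preserves the law of the world and every $\theta(u)$ and $\theta^j(u)$. It reverses $M_i(u)$ and $m_i(u)$, and leaves the other margins unchanged. Among the $2^n$ worlds obtained by negating sets of forks, exactly one therefore has $u$ as a fixed point.

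(ii) The true advantage of action $+1$ is $\Delta_i=a_i+w_i\cdot\theta^\star+\sigma(\zeta_{i,+}-\zeta_{i,-})$. A fixed policy $u$ is the worst policy exactly when $M_i(u)\Delta_i<0$ for all $i$. This event is sign-blind. By (i) and the symmetry between the actions, it suffices to bound its probability for $u=(+1,\dots,+1)$.

Condition on the features and residuals of the $+1$ paths, which determine $\theta=\theta(u)$. The pairs $(M_i(u),\Delta_i)$ are now independent Gaussian pairs. Their variances are $1+|\theta|^2$ and $3/2+\sigma^2$, and their covariance is $1+\theta\cdot\theta^\star$. Their correlation is thus at least $-1/\sqrt3$.

Their means are $x_{i,+}\cdot\theta$ and $x_{i,+}\cdot\theta^\star+\sigma\zeta_{i,+}$. By (F1), outside an event of probability $Ce^{-n}$, the squares of these means sum to at most $Cn|\theta|^2$ and $Cn(1+\sigma^2)$ respectively. So for at least half the forks, both means are within $C$ standard deviations of zero. Each such fork has $M_i(u)>0$ and $\Delta_i>0$ with probability at least $c$. Independence gives the bound. ∎

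Proposition 1 includes the case $nH=d$. There every deterministic policy has a unique fit with zero error along its paths, which is the situation emphasized by Young and Sutton.

## 4 How Much Does One Decision Affect Another?

To justify (1), we must control the interactions between forks with no loss as $n$ grows. We will number the forks so that those nearest to a tie come first, and charge more for changing a later fork. In this section $\sigma\le1$, $n\ge4d$ and $1\le k\le d$.

Given a numbering, define the *weight* of a set $R$ of forks by
$$\rho(R)=\Big(\sum_{j\in R}j^2\Big)^{1/3}.$$
It is monotone and subadditive, and $|R|/2\le\rho(R)\le n$. For $y,\beta\in(0,1]$, each set with $\rho(R)\le t$ and $|R|\le q$ contributes at least $y^qe^{-\beta t}$ to the expansion of $\prod_j(1+ye^{-\beta j^2/t^2})$. Hence
$$\#\{R:\rho(R)\le t,\ |R|\le q\}\le y^{-q}\exp\big(\beta t+yt/\sqrt\beta\big). \tag{2}$$
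In particular, at most $e^{2t}$ sets have weight at most $t$.

Let $X_R$, $\xi_R$ and $v_R$ stack the data from both paths of the forks in $R$. For a quantity indexed by forks, such as $M$, write $M_R=(M_j)_{j\in R}$. Let $u^S$ be $u$ with the actions in $S$ reversed.

A policy $u$ is *$k$-regular* for a numbering if it satisfies the following conditions, with suitable fixed constants. First:

**(R0)** For every policy $u'$ and fork $i$, we have $G^i_{u'}\succeq cnI$, and both $\theta(u')$ and $\theta^i(u')$ are within $C\sigma$ of $\theta^\star$. The matrix of all features has norm at most $C\sqrt n$. Also $\|G_u-nHI\|\le C\sqrt{nd}$.

Second, whenever $k\le t\le n$ and $\rho(R)\le t$:

**(R1)** $\|X_RX_R^\top-dI\|\le C(\sqrt{dt}+t)$.

**(R2)** $|\xi_R|\le C\sqrt t$.

**(R3)** $|X_R(\theta(u)-\theta^\star)|\le C\sigma\sqrt{t(d+t)/n}$.

**(R4)** $|m_j(u^S)-m_j(u)|\le C\sqrt t\,|\theta^j(u^S)-\theta^j(u)|$ for all $j\in R$ and $S\subseteq R$.

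**Lemma 1.** *Fix $u$. Let $Y_1,\dots,Y_n\ge0$ be independent given $\mathcal D$, with continuous conditional distribution functions $F_i(y)\le2y$. Number the forks in increasing order of $F_i(Y_i)$. With probability at least $1-Ce^{-k}$, the policy $u$ is $k$-regular and*
$$Y_j\ge j/(15n)\quad\text{for all }j\ge k. \tag{3}$$
*With probability at least $1-C/k$, we also have*
$$Y_j\ge j/(kn)\quad\text{for all }j. \tag{4}$$

*Proof.* The variables $F_i(Y_i)$ are independent uniforms and are independent of $\mathcal D$. Their $j$th smallest is at most $\kappa j/n$ with probability at most $\binom nj(\kappa j/n)^j\le(e\kappa)^j$. Taking $\kappa=e^{-2}$ gives (3), and taking $\kappa=2/k$ gives (4). Since the numbering is independent of $\mathcal D$, we may now treat it as fixed.

By (F2), for small enough $c$, each bound $G^i_{u'}\succeq cnI$ fails with probability at most $8^{-n}$. There are $n2^n$ such bounds. When they hold, every fit is within $C\sigma|\xi|/\sqrt n$ of $\theta^\star$, where $\xi$ stacks all residuals. The rest of (R0) follows from (F1), with failure probability $Ce^{-d}$.

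Fix an integer $t\ge k$ and a choice of $R$, $S$ and $j$. Each of (R1) and (R2) fails with probability at most $2e^{-10t}$, by (F1).

Given the features, the vector in (R3) is a centred Gaussian of dimension at most $4Ht$, with covariance $\sigma^2X_RG_u^{-1}X_R^\top$. When (R1) holds and $G_u\succeq cnI$, this covariance has norm at most $C\sigma^2(d+t)/n$. So (R3) then fails with probability at most $2e^{-10t}$. The same bound holds for (R4), because $w_j\sim\mathcal N(0,2I)$ is independent of $\theta^j(u^S)-\theta^j(u)$.

There are at most $e^{2t}\cdot4^t\cdot2t\le e^{5t}$ choices of $(R,S,j)$. Sum over these and over $t$, and round non-integer $t$ up. ∎

The lemma applies to $Y_i=|M_i(u)|$ and to $Y_i=|m_i(u)|$, because the $a_i$ are independent of $\mathcal D$.

**Lemma 2.** *Let $u$ be $k$-regular, $k\le t\le n$, $S\subseteq R$ and $\rho(R)\le t$.*

*(i) Any two of $M_R(u)$, $m_R(u)$, $M_R(u^S)$ and $m_R(u^S)$ are within Euclidean distance $C\sigma(d+t)\sqrt t/n$.*

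*(ii) If $t\le d$, then $|m_j(u^S)-m_j(u)|\le C\sigma t\sqrt d/n$ for $j\in R$.*

*(iii) If $t\le d$ and $\eta=\sqrt{t/d}+\sqrt{d/n}$, then for $j\in R$,*
$$M_j(u^S)=m_j(u)+h\,u^S_j\,\zeta_{j,u^S_j}+\mathrm{err}_j,\qquad |\mathrm{err}_R|\le C\eta h\sqrt t .$$

*Proof.* Let $\varepsilon=v_R-X_R\theta(u)$. Regularity gives $|\varepsilon|\le C\sigma\sqrt t$ and $\|X_R\|^2\le C(d+t)$. Let $J$ be diagonal, with $+1$ on the states that $u^S$ newly visits, $-1$ on those it abandons, and $0$ elsewhere. The normal equations give
$$\theta(u^S)-\theta(u)=G_{u^S}^{-1}X_R^\top J\varepsilon. \tag{5}$$
For any policy $u'$, with $b=u'_j$, they also give
$$\theta(u')-\theta^j(u')=(G^j_{u'})^{-1}X_{j,b}^\top\big(v_{j,b}-X_{j,b}\theta(u')\big). \tag{6}$$

(i) Put $\delta=\sigma\sqrt{(d+t)t}/n$. By (5), $|\theta(u^S)-\theta(u)|\le C\delta$. Hence $|v_R-X_R\theta(u^S)|\le C\sigma\sqrt t$. Then (6) gives
$$\sum_{j\in R}|\theta(u^S)-\theta^j(u^S)|^2\le C\delta^2,$$
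and this includes the case $S=\emptyset$. The matrix with rows $w_j$, $j\in R$, has norm at most $C\sqrt{d+t}$. The claim follows.

(ii) The bounds just proved give $|\theta^j(u^S)-\theta^j(u)|\le C\delta$. Apply (R4).

(iii) Let $G$ be $G_{u^S}$ or $G^j_u$ with $j\in R$. It differs from $G_u$ by at most $2\|X_R\|^2\le Cd$, so $\|G^{-1}-I/(nH)\|\le C\eta/n$. With (R1) and (R3), this gives
$$\Big\|X_RG^{-1}X_R^\top-\frac d{nH}I\Big\|\le\frac{C\eta d}n,\qquad|\varepsilon-\sigma\xi_R|\le C\eta\sigma\sqrt t .$$

Multiply (5) by $X_R$ and subtract the two first-state rows of each fork. We obtain
$$M_j(u^S)-M_j(u)=h\big(u^S_j\zeta_{j,u^S_j}-u_j\zeta_{j,u_j}\big),$$
up to an error vector of norm $C\eta h\sqrt t$.

Next let $\varepsilon^{(j)}$ be the part of $\varepsilon$ on path $u_j$ of fork $j$. Treating (6) in the same way shows that $M_j(u)-m_j(u)$ is $u_jd/(nH)$ times the first entry of $\varepsilon^{(j)}$, up to $C\eta d|\varepsilon^{(j)}|/n$. Summing squares gives $M_j(u)-m_j(u)=hu_j\zeta_{j,u_j}$, again up to an error vector of norm $C\eta h\sqrt t$. Add the two estimates. ∎

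We will repeatedly use one consequence of (3). If $\sigma$ is below a small constant and $t\ge k$, then for any set $V$,
$$\rho(V)\ge t/3\ \text{ and }\ |Y_V|\le C\sigma(d+t)\sqrt t/n\quad\Longrightarrow\quad t\le C(k+\sigma d). \tag{7}$$
Indeed, $t^3/27\le\sum_{j\in V}j^2\le k^3+225n^2|Y_V|^2$. This gives $t\le Ck+C\sigma(d+t)$, and the last term in $t$ can be absorbed.

## 5 Leave-One-Out Greedification

We first analyse the algorithm from which the second term of (1) has been removed. Its fixed point will also serve as a reference policy for API.

**Proposition 2.** *Let $d\to\infty$, $n/d\to\infty$ and $\sigma\sqrt d\to0$. With probability tending to one, leave-one-out API has a unique fixed point and reaches it from every deterministic policy within $\lceil\log_2n\rceil$ iterations.*

*Proof.* Define a planted law $Q$ as follows. Draw a world and an independent uniform policy $u$. Then negate the forks with $u_im_i(u)<0$, which makes $u$ a leave-one-out fixed point. By the proof of Proposition 1(i), the resulting world has density $N^\circ$ with respect to the original law $P$, where $N^\circ$ counts leave-one-out fixed points.

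Fix $k$ and put $Y_i=|m_i(u)|$. The existence of a numbering that satisfies regularity, (3) and (4) is sign-blind. By Lemma 1 it has $Q$-probability at least $1-C/k$. Work on this event.

Suppose that one step of *either* algorithm maps $u^S$ to $u^{S'}$. For $j\in S'$, the margin used in this step has the opposite sign to $m_j(u)$. It therefore differs from $m_j(u)$ by at least $Y_j$. We claim that
$$\rho(S')\ge\rho(S)/2\quad\Longrightarrow\quad\rho(S')\le t_1:=C(k+\sigma d). \tag{8}$$
This is immediate if $\rho(S')<k$. Otherwise take $R=S\cup S'$ and $t=\rho(R)\le3\rho(S')$. Lemma 2(i) bounds $|Y_{S'}|$, and (7) proves the claim.

Now consider leave-one-out API. Suppose that $S'\ne\emptyset$ and $\rho(S')\ge\rho(S)/2$. Put $t=\max(k,\rho(S\cup S'))$. Then $t\le3k\rho(S')$, and (8) gives $t\le3t_1\le d$ for large $d$. By (4) and Lemma 2(ii),
$$\frac{\rho(S')^3}{k^2n^2}\le|Y_{S'}|^2\le|S'|\frac{C\sigma^2t^2d}{n^2}\le\frac{Ck^2\sigma^2d\,\rho(S')^3}{n^2}.$$
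This is impossible once $Ck^4\sigma^2d<1$. So each step either reaches $u$ or more than halves the weight. A nonempty set has weight between $1$ and $n$, so every run reaches $u$ within $\lceil\log_2n\rceil$ steps.

Since $k$ is arbitrary, the conclusion has $Q$-probability tending to one. It implies $N^\circ=1$, and $P$ and $Q$ agree on that event. The conclusion therefore holds under $P$ too. ∎

The last step also shows that the two laws of the world have total variation distance tending to zero.

## 6 When Does API Converge?

We now return to ordinary API. We first find its limiting behaviour at the threshold, and then treat errors up to a small constant.

### At the Threshold

**Proposition 3.** *Let $d\to\infty$, $n/d\to\infty$ and $\sigma d/(2\pi H)\to\lambda\in[0,\infty)$. With probability tending to one, there are disjoint sets $O$ and $B$ of forks, and a choice of actions at all other forks, with the following properties.*

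*(i) From every deterministic policy, API reaches a policy that agrees with this choice within $\lceil\log_2n\rceil+1$ iterations.*

*(ii) On every policy that agrees with this choice, API reverses exactly the actions in $O$.*

*Moreover, $|O|$ and $|B|$ converge jointly to independent Poisson variables with mean $\lambda$.*

*Proof.* By the preceding section, we may work under $Q$. Keep its notation and its event for a fixed $k$. For each fork, define
$$f_j(b)=\operatorname{sign}\big(m_j(u)+hb\,\zeta_{j,b}\big).$$
Let $B$ contain the forks where $f_j$ is the identity, and $O$ those where it is negation. At every other fork $f_j$ is constant, and we choose that constant action.

Outside $V=\{j:Y_j\le h\max_b|\zeta_{j,b}|\}$, we have $f_j\equiv u_j$. If $t=\rho(V)\ge k$, then (R2) gives $|Y_V|\le Ch\sqrt t$. By (7), after enlarging the constant in $t_1$, we have $\rho(V)\le t_1$.

By (8), API enters the family $\mathcal U=\{u^S:\rho(S)\le t_1\}$ within $\lceil\log_2n\rceil$ steps and never leaves it. Since $t_1$ is bounded, all these sets $S$ lie in $R=\{1,\dots,\ell\}$ for some fixed $\ell\ge k$. Lemma 2(iii), with $t=\ell$, has a deterministic error bound $o(1/n)$.

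For any $\gamma>0$, the event that some $|m_j(u)+hb\zeta_{j,b}|$ is at most $\gamma/n$ is sign-blind. Its probability is at most $C\gamma$, by the bounded density of $a_j$. So with probability tending to one, the errors change no sign, and API acts on $\mathcal U$ by applying $f_j$ at each fork. For $j>\ell$, both rules give $u_j$.

Every policy that agrees with our chosen actions differs from $u$ only within $V$, and so lies in $\mathcal U$. Letting $k\to\infty$ proves (i) and (ii).

To find the law of the counts, use the variables as they were *before* the negations defining $Q$. A fork lies in $O\cup B$ when $m_j(u)$ is between $-h\zeta_{j,+}$ and $h\zeta_{j,-}$, and negation preserves this condition. Split that interval into the two parts
$$I_j^\pm=\{y\text{ in the interval}:\ \pm u_j\,y\,(\zeta_{j,+}+\zeta_{j,-})>0\}.$$
Planting multiplies the fork by $u_j\operatorname{sign}m_j(u)$. Hence $j\in B$ when $m_j(u)\in I_j^+$, and $j\in O$ when $m_j(u)\in I_j^-$. Given $\mathcal D$ and $u$, these outcomes are independent across forks. With $\phi$ the standard Gaussian density, their probabilities are
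$$p_j^\pm=\int_{I_j^\pm}\phi\big(y-w_j\cdot\theta^j(u)\big)\,dy .$$

Put $Z=|\zeta_{1,+}|+|\zeta_{1,-}|$, using the original labels of the forks. Since $\phi$ is bounded and Lipschitz,
$$\mathbb E\sum_j\big|p_j^\pm-|I_j^\pm|\,\phi(w_j\cdot\theta^\star)\big|\le Cnh\,\mathbb E\Big[Z\min\big(1,\ hZ+|w_1\cdot(\theta^1(u)-\theta^\star)|\big)\Big].$$
This tends to zero. Indeed, $nh$ is bounded, and $\theta^1(u)-\theta^\star$ is independent of fork $1$ and has norm tending to zero in probability by (R0).

The map $(\zeta_{j,+},\zeta_{j,-})\mapsto(-\zeta_{j,-},-\zeta_{j,+})$ preserves the law and exchanges $I_j^+$ with $I_j^-$. Also, $w_j\cdot\theta^\star$ is standard Gaussian and independent of these intervals. Therefore
$$\mathbb E|I_j^\pm|=\frac h2\,\mathbb E|\zeta_{j,+}+\zeta_{j,-}|=\frac h{\sqrt\pi},\qquad\mathbb E\,\phi(w_j\cdot\theta^\star)=\frac1{2\sqrt\pi}.$$
So $\sum_j|I_j^\pm|\phi(w_j\cdot\theta^\star)$ has mean $nh/(2\pi)\to\lambda$ and variance $O(nh^2)\to0$.

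It follows that $\sum_jp_j^\pm\to\lambda$ in probability. Likewise $\mathbb E\sum_j(p_j^++p_j^-)^2=O(nh^2)\to0$. For $z,z'\in[0,1]$, the conditional generating function of $(|B|,|O|)$ therefore satisfies
$$\prod_j\big(1+p_j^+(z-1)+p_j^-(z'-1)\big)\longrightarrow e^{\lambda(z-1)+\lambda(z'-1)}$$
in probability. Taking expectations completes the proof. ∎

On the event in Proposition 3, $N=2^{|B|}$ if $O$ is empty, and $N=0$ otherwise. Together with Proposition 1(ii), this gives the table in the introduction.

### Above the Threshold

When $\sigma$ is a constant, the forks no longer decouple. Other forks might then rescue an oscillating one. The next result shows that they can rarely rescue all of them.

**Proposition 4.** *There are constants $c,C>0$, depending only on $H$, such that whenever $d\ge C$, $n\ge Cd$ and $\sigma\le c$,*
$$c\,e^{-C\sigma d}\le P(N\ge1)\le C\,e^{-c\sigma d}.$$

For the upper bound, we take a world with a fixed point and insert oscillating forks by resampling first rewards. This changes no fit $\theta(u)$. There are exponentially many ways to do it, yet the resulting world nearly determines which forks were changed.

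*Proof.* Let $k=\max(\sigma d,k_0)$, where the constant $k_0$ makes the first failure probability in Lemma 1 at most $1/2$.

For a fork with $\zeta_{i,+}+\zeta_{i,-}\le-3$, define the window
$$W_i(u)=\{y:-2h<u_i(y+w_i\cdot\theta(u))<-h\}.$$
For other forks let $W_i(u)$ be empty. The windows depend only on $\mathcal D$ and $u$.

Call $(u,K)$ a *defective fixed point* if $a_i\in W_i(u)$ for $i\in K$, and $u_iM_i(u)>0$ for $i\notin K$. Call it *good* if, for some numbering, $u$ is $k$-regular and (3) holds with $Y_j=|M_j(u)|$.

*Step 1: defective fixed points are close together.* Let $(u,K)$ be good, and let $(u^S,K')$ be any defective fixed point of the same world. Put $R=S\cup K\cup K'$. For $j\in R$, either one of the two margins is at most $2h$ in absolute value, or they have opposite signs. Thus
$$Y_j\le2h+|M_j(u^S)-M_j(u)|.$$
If $t=\rho(R)\ge k$, then Lemma 2(i) and $|R|\le2t$ allow us to apply (7). In all cases,
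$$\rho(R)\le Ck. \tag{9}$$

This already gives the lower bound. By Proposition 1(i) and Lemma 1, the expected number of good pairs $(u,\emptyset)$ is at least $1/2$. Whenever there is one, (9) and (2) give $N\le e^{Ck}$. Hence $P(N\ge1)\ge e^{-Ck}/2$.

For the upper bound we may assume $k=\sigma d$, since otherwise it follows by enlarging $C$.

*Step 2: the defects are nearly determined.* Keep the two pairs from Step 1. Apply Lemma 2(iii) to $S$ and to $\emptyset$ with $t=Ck$, which is at most $d$ for small $\sigma$. Here $\eta\le C(\sqrt\sigma+\sqrt{d/n})$, which we may assume is at most one.

Write $g_j=u_jM_j(u)$ and $g'_j=u^S_jM_j(u^S)$. Up to an error vector on $R$ of norm $C\eta h\sqrt k$,
$$g'_j=g_j\quad(j\notin S),\qquad g_j+g'_j=h(\zeta_{j,+}+\zeta_{j,-})\quad(j\in S).$$

Suppose $j\in K\triangle K'$. Then one of $g_j,g'_j$ lies in $(-2h,-h)$, the other is positive, and $\zeta_{j,+}+\zeta_{j,-}\le-3$. Whichever equation applies is violated by more than $h$. Hence $|K\triangle K'|\le C\eta^2k$.

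Now use (9) and apply (2) with $y=\eta^2$ and $\beta=\eta$. There are at most $e^{C\eta k}$ possibilities for $K\triangle K'$, and so for $K'$. Let $\mathcal E_K$ be the set of worlds that have a good pair with defect set $K$. We have shown that
$$\sum_KP(\mathcal E_K)\le e^{C\eta k}. \tag{10}$$
By (9), $\mathcal E_K$ is empty unless $|K|\le Ck$.

*Step 3: inserting defects.* Let $a'$ be an independent copy of $a$. Let $a^K$ equal $a'$ on $K$ and $a$ elsewhere. When $(\mathcal D,a)$ has a fixed point, let $\bar u$ be the lexicographically first one, and put
$$\bar K=\{i:a'_i\in W_i(\bar u)\}.$$
Then $(\bar u,\bar K)$ is a defective fixed point of $(\mathcal D,a^{\bar K})$.

The probability that this pair exists but is not good is at most $Ce^{-k}$. To see this, apply Lemma 1 to each fixed $u$ with
$$Y_i=\min\big(|a_i+w_i\cdot\theta(u)|,\ |a'_i+w_i\cdot\theta(u)|\big).$$
Extend negation to act on $a'_i$ too. The absence of a suitable numbering is sign-blind, so it is independent of the event that $u$ is fixed. Summing over $u$ gives $2^n\cdot2^{-n}\cdot Ce^{-k}$.

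Except with probability $e^{-cn}$, at least $c_0n$ forks have $\zeta_{i,+}+\zeta_{i,-}\le-3$, for a constant $c_0>0$. Fix $K$ and condition on $\mathcal D$, $a$ and $(a'_i)_{i\in K}$. Suppose that there are this many such forks, that $\bar u$ exists, and that $(\mathcal D,a^K)\in\mathcal E_K$. These three conditions are determined by the conditioning.

By (R0), $\sum_i(w_i\cdot\theta(\bar u))^2\le Cn$. So all but $c_0n/4$ forks have $|w_i\cdot\theta(\bar u)|\le C$. Also $|K|\le Ck\le c_0n/4$. Thus at least $c_0n/2$ forks outside $K$ have a window of length $h$ inside a fixed bounded interval.

The event $\bar K=K$ requires the independent variables $a'_i$ to miss all these windows. Its conditional probability is at most $(1-ch)^{c_0n/2}\le e^{-c_1k}$, for a constant $c_1>0$.

For each fixed $K$, the world $(\mathcal D,a^K)$ has law $P$. Summing over $K$ and using (10),
$$P(N\ge1)\le Ce^{-k}+e^{-cn}+e^{-c_1k+C\eta k}.$$
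The constants here do not depend on how small $\sigma$ and $d/n$ are. Taking both small enough that $C\eta\le c_1/2$ completes the proof. ∎

Propositions 3 and 4 locate the threshold from both sides. For $d\to\infty$, $n/d\to\infty$ and $\sigma\le c$, the probability that API converges tends to one if and only if $\sigma d\to0$. It tends to zero if and only if $\sigma d\to\infty$. In the latter case $\mathbb E[N\mid N\ge1]=e^{\Theta(\sigma d)}$, so the mean of one is carried by rare worlds with very many fixed points.

The counts apply to other algorithms too. The expected update of on-policy gradient Monte Carlo under a deterministic greedy policy vanishes exactly at the fixed points of API. When $H=1$, approximate value iteration has the same regression targets on the paths as API, and so produces the same sequence of policies.

## 7 Conclusion

In a large random world with accurate features, the three pathologies have very different frequencies. Convergence to the worst policy is exponentially rare. Multiple fixed points have appreciable probability only when the error is of order $1/d$, and their limiting probability never exceeds $1/4$. Above that scale, oscillation is the rule.

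This oscillation costs little. On the regular event, (R2), (R3) and Lemma 2(i) with $t=n$ put every margin vector within $C\sigma\sqrt n$ of the true advantages. A wrong decision loses at most the error in its margin. Every policy produced by either form of greedification is therefore within $C\sigma$ of the optimal expected return.

The results also show that a more accurate approximator can be less likely to converge. Adding features helps convergence only if the error falls faster than $1/d$. Schaul et al. (2022) cite the greater policy churn of larger networks as evidence against oscillation as its cause. Our model does not describe their networks, but it shows that greater capacity and more oscillation are compatible.

Our world has one decision per episode and Gaussian features. Apart from Proposition 1, the results require $n$ to be large relative to $d$ and $\sigma$ to be small. We have not determined the law of $N$ when $nH=d$, or whether $1/\sqrt d$ is the true threshold for leave-one-out greedification.

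## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.

Bertsekas, D. P. (2011). Approximate policy iteration: A survey and some new methods. *Journal of Control Theory and Applications*, 9.

de Farias, D. P. and Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105.

Gopalan, A. and Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.

Gordon, G. J. (1996). Chattering in SARSA(λ). CMU Learning Lab internal report.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53.

Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.

Perkins, T. J. and Precup, D. (2003). A convergent form of approximate policy iteration. *Advances in Neural Information Processing Systems 15*.

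Rinott, Y. and Scarsini, M. (2000). On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior*, 33.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

Schaul, T., Barreto, A., Quan, J. and Ostrovski, G. (2022). The phenomenon of policy churn. arXiv:2206.00730.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Woo, J., Liu, C. and Choi, J. (2018). Leave-one-out least square Monte Carlo algorithm for pricing American options. arXiv:1810.02071.

Young, K. and Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.

Zhang, S., Tachet des Combes, R. and Laroche, R. (2023). On the convergence of SARSA with linear function approximation. *ICML*. arXiv:2202.06828.
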